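# Higher-order anomalous finite-size effects in the Battle of the Sexes with many strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Battle of the Sexes with $N$ individuals of each sex, Cremer, Reichenbach and Frey predicted a quasi-stationary distribution $\exp(-\mathrm{const}\cdot Nr^4)$, where $r$ is the distance from the coexistence state. Its width is $N^{-1/4}$. We prove that no bimatrix Moran process with positive fitnesses has a root-mean-square distance of smaller order from an interior fixed point, provided coexistence lasts at least $N$ generations on average. We then show that the anomaly can be much stronger. In the $n$-strategy matching version of the game, coexistence is globally stable and exponentially long-lived, but the large-deviation rate of the quasi-stationary distribution behaves as $d_nr^{2n}$ for small $r$, with an explicit $d_n>0$. For three strategies the fluctuations have no single scaling exponent: $-\log r/\log N$ becomes uniformly distributed on $[1/6,1/4]$.

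## 1 Introduction

Evolutionary games describe how the frequencies of strategies change when their success depends on the opponents they meet [1,2]. In a finite population, selection competes with the randomness of births and deaths. Near a linearly stable fixed point, this competition produces Gaussian fluctuations of size $N^{-1/2}$. Asymmetric conflicts behave differently, because their interior fixed points are never linearly attracting [2,3].

The standard example is the Battle of the Sexes, which in its most symmetric form is the game of matching pennies. Under the Moran process its cycles are damped, but only by nonlinear terms [4,5]. Cremer, Reichenbach and Frey [6] observed that the damping is cubic. From a Fokker–Planck approximation and simulations they obtained a quartic quasi-stationary distribution of width $N^{-1/4}$ and an exponentially long extinction time.

We ask how far the exponents $4$ and $1/4$ can move when the game is changed. Our example gives each sex $n$ strategies. A male wins $n-1$ from a female if their strategies match, and loses $1$ otherwise. The case $n=2$ is the game of [6], and for $n=3$ the payoffs are

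| | female 1 | female 2 | female 3 |
|---|---|---|---|
| **male 1** | (2, −2) | (−1, 1) | (−1, 1) |
| **male 2** | (−1, 1) | (2, −2) | (−1, 1) |
| **male 3** | (−1, 1) | (−1, 1) | (2, −2) |

Males pursue the common female strategies, and females abandon the common male ones. The same interaction appears in host–parasite coevolution as the matching-alleles model [7].

Each matching pair of strategies oscillates almost like a Lotka–Volterra system. The $n$ oscillators are damped only through the mean payoff. When their phases are evenly spread, all harmonics of the mean payoff below the $n$th cancel, and the damping becomes very weak.

We prove three results, always at a fixed selection strength for which all fitnesses are positive.

1. **The width $N^{-1/4}$ cannot be improved.** In every bimatrix game with an interior fixed point and mean extinction time at least $N$, the quasi-stationary mean square distance from that point is at least $cN^{-1/2}$. The game of [6] attains this order.
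2. **Every even exponent from 4 on occurs.** In the $n$-strategy game, the probability of a distance at least $\rho$ is $\exp[-(d_n+o(1))N\rho^{2n}]$, when first $N\to\infty$ and then $\rho\to0$.
3. **The scaling exponent can be random.** For $n=3$ and distances well above $N^{-1/4}$, the law of $r$ is asymptotically $(12/\log N)\,e^{-d_3Nr^6}\,dr/r$. It spreads evenly over all scales between $N^{-1/4}$ and $N^{-1/6}$.

All three concern the exact Markov chain. The closest rigorous work treats critical fluctuations at a nondegenerate Hopf bifurcation [8,9], where the cubic drift confines the amplitude and the scale is $N^{-1/4}$. Higher-order critical laws are known for mean-field spin systems with specially tuned single-spin distributions [10]. Here they occur at every admissible selection strength.

Section 2 defines the process, and Section 3 determines the deterministic damping. Section 4 states and proves the three results. Section 5 supplies the estimates on extinction that these proofs use, and Section 6 concludes.

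## 2 Stochastic model

There are $N$ males and $N$ females, with at least two strategies for each sex and frequency vectors $x$ and $y$. The fitnesses are $f_j=(Ay)_j$ for males and $\tilde f_j=(\tilde Ax)_j$ for females, where $A$ and $\tilde A$ have positive entries. Their averages are $\phi=\sum x_jf_j$ and $\tilde\phi=\sum y_j\tilde f_j$. With time measured in generations, the Moran process makes the jumps

$$x\to x+\frac{e_j-e_k}{N}\ \text{ at rate }\ Nx_jx_k\frac{f_j}{\phi},\qquad y\to y+\frac{e_j-e_k}{N}\ \text{ at rate }\ Ny_jy_k\frac{\tilde f_j}{\tilde\phi}.$$

Write $z$ for the state and $Nq_\ell(z)$ for the rate of the jump $z\to z+\ell/N$. The generator and the deterministic drift are

$$L\Phi(z)=N\sum_\ell q_\ell(z)\,[\Phi(z+\ell/N)-\Phi(z)],\qquad F=\sum_\ell \ell\,q_\ell .$$

A dot denotes the derivative along the deterministic flow, so $\dot\Phi=F\cdot\nabla\Phi$.

Let $\Omega_N$ be the set of states in which all strategies are present. It is finite and irreducible. By the Perron–Frobenius theorem it carries a unique quasi-stationary distribution $\nu=\nu_N$, which is positive everywhere. Starting from $\nu$, the time until some strategy is lost is exponential, with mean $T_N=1/\lambda$. Writing $E$ for expectation under $\nu$, we have

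$$E[L\Phi]=-\lambda E[\Phi]\qquad\text{whenever }\Phi=0\text{ outside }\Omega_N. \tag{1}$$

For the $n$-strategy game put $u_j=nx_j-1$ and $v_j=ny_j-1$. The fitnesses are

$$f_j=1+wv_j,\qquad \tilde f_j=1-wu_j,\qquad 0<w<\frac1{n-1}. \tag{2}$$

The selection strength $w$ is called $\tilde\omega$ in [6]. Let $\langle\cdot\rangle$ denote the average over $j=1,\dots,n$. We identify the state with

$$z=u-iv\in\{z\in\mathbb C^n:\langle z\rangle=0\},\qquad r^2=\|z\|^2=\langle|z|^2\rangle .$$

Gradients and Laplacians refer to this Euclidean norm. For real $p$ with $\langle p\rangle=0$ we have $n^{-2}\sum_{j,k}(p_j-p_k)^2=2\langle p^2\rangle$. Hence the noise is isotropic at the center:

$$\sum_\ell q_\ell(z)(\ell\cdot p)^2=2\|p\|^2(1+O(r)). \tag{3}$$

Throughout, $N$ is large. Positive constants $c,C$ may depend on the game and on fixed auxiliary parameters, but not on $N$ or the state.

## 3 Deterministic dynamics

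Let $g=\langle uv\rangle$ be the mean payoff of the males. For the game (2), the adjusted replicator equations $\dot z=F(z)$ read

$$\dot u_j=w\,\frac{(1+u_j)(v_j-g)}{1+wg},\qquad \dot v_j=-w\,\frac{(1+v_j)(u_j-g)}{1-wg}. \tag{4}$$

Their linearization is $\dot z=iwz$. Put $H_1=-\langle\log(1+u)\rangle$ and $H=H_1-\langle\log(1+v)\rangle$. This is the usual Lyapunov function [2]. It is positive away from $0$, tends to infinity at the boundary, and equals $r^2/2+O(r^3)$. From (4),

$$\dot H_1=\frac{wg}{1+wg},\qquad \dot H=-\frac{2w^2g^2}{1-w^2g^2}. \tag{5}$$

The damping is therefore determined by how small $g$ can stay along an orbit. We use the time $s=wt$ and denote $d/ds$ by a prime. If $g$ is set to zero in (4), the pairs decouple into copies of the Lotka–Volterra system

$$u'=v+uv,\qquad v'=-u-uv. \tag{6}$$

### 3.1 The mean payoff cannot vanish identically

**Lemma 1.** *If $g=0$ during a time interval along an interior orbit of (4), then the orbit is the fixed point $z=0$.*

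This excludes a linear relation among Lotka–Volterra solutions. Much stronger independence results for such solutions have been obtained by model theory [11]. We give a direct argument.

*Proof.* On that interval, $X_j=1+u_j$ and $Y_j=1+v_j$ solve $X'=X(Y-1)$, $Y'=Y(1-X)$, and $\sum X_j=n$. Continue them as solutions of this system. Each is periodic or constant. Suppose that some solution is nonconstant. Let $|\mathrm{Im}\,s|<t_*$ be the widest strip in which all of them are holomorphic. The identity $\sum X_j=n$ holds throughout this strip.

For each solution, $\Sigma=X+Y$ and $P=XY$ satisfy

$$P=\kappa e^{\Sigma},\qquad \Sigma'=Y-X,\qquad (\Sigma')^2=\Sigma^2-4P,\qquad \Sigma''=\Sigma-2P,$$

with a constant $\kappa>0$. On a nonconstant solution choose a real $s_0$ at which $X=Y>1$. Then $\sigma(t)=\Sigma(s_0+it)$ solves the real equation $d^2\sigma/dt^2=2\kappa e^\sigma-\sigma$ with zero initial velocity. The right side is initially positive, is increasing for $\sigma\ge\sigma(0)$, and grows exponentially. So $\sigma$ blows up, and $t_*<\infty$.

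For $t<t_*$, let $M(t)$ be the maximum of $|P_j(s)|^{1/2}$ over all $j$ and $|\mathrm{Im}\,s|\le t$. It is attained, by periodicity. On this substrip $|\Sigma_j'|\le|\Sigma_j|+2M(t)$. Gronwall's inequality along vertical lines gives
$$|X_j|+|Y_j|\le C(1+M(t)).$$
Bounded solutions would extend to a wider strip. Hence $M(t)\to\infty$ as $t\uparrow t_*$.

Take points $s_m$ at which such maxima $M_m\to\infty$ are attained. The functions $M_m^{-1}(X_j,Y_j)(s_m+s/M_m)$ have bounded values at $s=0$ and solve $X'=X(Y-M_m^{-1})$, $Y'=Y(M_m^{-1}-X)$. They therefore continue to a fixed disc about $0$, where a subsequence converges. The limits satisfy

$$\hat X_j'=\hat X_j\hat Y_j=-\hat Y_j',\qquad \sum_j\hat X_j=0,$$

and $|\hat X_j'(0)|=1$ for some $j$.

Each $\hat X_j$ solves a logistic equation $\hat X'=\hat X(k-\hat X)$ with $k\in\mathbb C$. A nonconstant solution is $k/(1+\alpha e^{-ks})$ with $k\alpha\ne0$, or $1/(s-\alpha)$. In both cases it is meromorphic on $\mathbb C$, has a pole, and has residue $1$ at every pole. The poles cannot cancel in the sum, a contradiction. ∎

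### 3.2 The order of the damping

Define positive numbers $B_k$ by

$$B_1=1,\qquad (k^2-1)B_k=\sum_{j=1}^{k-1}\bigl(1+j(k-j)\bigr)B_jB_{k-j}\quad(k\ge2), \tag{7}$$

and put

$$\gamma_k=\frac{2(k^2-1)B_k}{(2-2i)^k},\qquad \beta=w^2|\gamma_n|^2,\qquad d_n=\frac{\beta}{2n}=\frac{2w^2(n^2-1)^2B_n^2}{n\,8^n}. \tag{8}$$

For example, $d_2=w^2/16$, $d_3=w^2/48$ and $d_4=49w^2/10368$.

**Lemma 2.** *For every $\varepsilon>0$ there is a smooth function $W$ on the interior of the state space with the following properties. It tends to infinity at the boundary, and $W>0>\dot W$ away from $0$. Near $0$,*

$$W=\tfrac12r^2+O(r^3),\qquad \dot W\le-(1-\varepsilon)\beta r^{2n},\qquad |\langle z^2\rangle|^2\le C(|\dot W|+r^6). \tag{9}$$

*In particular, $0$ is stable and attracts every interior orbit.*

*Proof.* Fix a time window $[0,\tau]$, and write $[h]^2=\tau^{-1}\int_0^\tau|h(s)|^2ds$. Consider the orbit of (4) starting at $z$, with $r=\|z\|$ small. Let $(u_j^\circ,v_j^\circ)$ solve (6) with the same initial values, and put $g^\circ=\langle u^\circ v^\circ\rangle$. The two vector fields differ by $O(|g|)$, so the solutions differ by $O([g])$ on the window. Both are $O(r)$. Therefore

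$$\sup_{0\le s\le\tau}|g-g^\circ|\le Cr[g]. \tag{10}$$

Expand the solution $(u_j^\circ,v_j^\circ)$ in its initial data $z_j,\bar z_j$. The terms of degree $k\ge2$ solve a harmonic oscillator with zero initial values, forced by products of lower terms. By induction, the terms of degree $k$ are combinations of $s^le^{ims}$ with $l<k$ and $|m|\le k$.

The coefficients of the top frequency $e^{iks}$ are constant in time, since this frequency is nonresonant for $k\ge2$. They have the form $\hat u_k\alpha^k$ and $\hat v_k\alpha^k$, where $\alpha=z_j/(2-2i)$, $\hat u_1=1-i$ and $\hat v_1=1+i$. Equation (6) gives

$$ik\hat u_k=\hat v_k+\sum_{m=1}^{k-1}\hat u_m\hat v_{k-m},\qquad ik\hat v_k=-\hat u_k-\sum_{m=1}^{k-1}\hat u_m\hat v_{k-m}.$$

The solution is $\hat u_k=(1-ik)B_k$ and $\hat v_k=(1+ik)B_k$. Indeed, the imaginary parts in the sum then cancel under $m\leftrightarrow k-m$, so the sum equals $(k^2-1)B_k$ by (7). This sum is also the top coefficient of $u_j^\circ v_j^\circ$. Averaging over $j$ yields, uniformly on the window,

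$$g^\circ(s)=\sum_{|k|\le n}G_k(s)e^{iks}+O(r^{n+1}),\qquad G_k(s)=\tfrac12\gamma_k\langle z^k\rangle+O(r^{k+1})\quad(2\le k\le n). \tag{11}$$

Here the $G_k$ are polynomials in $s$ of degree at most $n$, and $G_{-k}=\bar G_k$.

Let $\delta>0$. If $\tau$ is large enough, then
$$\Bigl[\sum_kG_ke^{iks}\Bigr]^2\ge(1-\delta)\sum_k[G_k]^2$$
for all polynomials of degree at most $n$. To see this, rescale the window to $[0,1]$ and apply the Riemann–Lebesgue lemma to a polynomial basis. Together with (10) and (11), this gives, for small $r$,

$$[g]\ge\frac{1-\delta}{\sqrt2}\,|\gamma_k|\,|\langle z^k\rangle|-Cr^{k+1},\qquad 2\le k\le n. \tag{12}$$

Suppose $\langle z^k\rangle=0$ for $1\le k<n$. By Newton's identities the $z_j$ are the $n$th roots of a single number, so $|\langle z^n\rangle|=r^n$. By compactness of the unit sphere, there is thus a $c>0$ such that every $z$ satisfies one of two alternatives:

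- $|\langle z^k\rangle|\ge cr^k$ for some $2\le k<n$, or
- $|\langle z^n\rangle|\ge(1-\delta)r^n$.

All $\gamma_k$ are nonzero. For small $\delta$ and $r$, (12) therefore gives $[g]^2\ge\frac12(1-\varepsilon)|\gamma_n|^2r^{2n}$ in both cases.

Finally, we use the standard device of averaging a Lyapunov function along the flow. Set $W(z)=\tau^{-1}\int_0^\tau H(z(s))\,ds$. By (5), $W-H$ is bounded and is $O(r^4)$ near $0$. Also $\dot W\le-2w^2[g]^2$, which is negative away from $0$ by Lemma 1. The last bound in (9) follows from (12) with $k=2$. ∎

### 3.3 Rotating waves attain the bound

We use the equivariant normal form theorem [12]. Suppose a smooth vector field has linear part $iwz$ and commutes with a finite group of complex-linear maps. Then an equivariant polynomial substitution $z=\Psi(\zeta)=\zeta+O(\|\zeta\|^2)$ makes its Taylor polynomial of any prescribed degree commute both with that group and with all phase rotations $\zeta\mapsto e^{i\vartheta}\zeta$.

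We apply this to the permutations of the strategies, with degree $2n+1$:

$$\dot\zeta=iw\zeta+F_0(\zeta)+O(r^{2n+2}),\qquad F_0=O(r^3). \tag{13}$$

Let $\mathbf e=(e^{2\pi ij/n})_j$. The line $\mathbb C\mathbf e$ is the fixed space of a cyclic shift combined with a phase rotation. It is therefore preserved by $F_0$, and
$$F_0(a\mathbf e)=\mu(|a|^2)\,a\mathbf e$$
for a polynomial $\mu$. Solutions on this line are the rotating waves familiar from symmetric bifurcation theory [12].

**Lemma 3.** $\mathrm{Re}\,\mu(|a|^2)=-\beta|a|^{2n-2}+O(|a|^{2n})$.

*Proof.* Evaluate all functions at $\Psi(a\mathbf e)$. In this proof a bar denotes the average over the circle $|a|=\varrho$. For smooth $\Phi$, (13) gives
$$\overline{\dot\Phi}=(\mathrm{Re}\,\mu)\,\varrho\,\partial_\varrho\overline\Phi+O(\varrho^{2n+2}).$$
Take $\Phi=H$ and then $\Phi=H_1$, and use (5) and $\nabla H_1=O(r)$. We obtain

$$\varrho^2\,\mathrm{Re}\,\mu=-2w^2\,\overline{g^2}\,(1+O(\varrho))+O(\varrho^{2n+2}),\qquad \overline g=O\bigl(\overline{g^2}+\varrho^{2n+2}\bigr). \tag{14}$$

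The polynomial $g(\Psi(a\mathbf e))$ is invariant under $a\mapsto e^{2\pi i/n}a$. So it equals $\overline g+\mathrm{Re}(\gamma a^n)+O(\varrho^{n+1})$ for some $\gamma$, and

$$\overline{g^2}=\overline g^{\,2}+\tfrac12|\gamma|^2\varrho^{2n}+O(\varrho^{2n+1}).$$

Since $\overline g\to0$, the second part of (14) forces $\overline g=O(\varrho^{2n})$.

The orbit starting at $\zeta=a\mathbf e$ satisfies $\zeta(s)=a(s)\mathbf e+O(\varrho^{2n+2})$ on a fixed window, with $a(s)=ae^{is}+O(\varrho^3)$. Hence $g(s)=\mathrm{Re}(\gamma a^ne^{ins})+O(\varrho^{n+1})$. By (10), the same holds for $g^\circ$. The functions $s^le^{iks}$ are linearly independent, and $\langle z^n\rangle=a^n+O(\varrho^{n+1})$, so comparison with (11) gives $\gamma=\gamma_n$. The first part of (14) now proves the claim, because $\mu$ is a polynomial in $\varrho^2$. ∎

## 4 Stochastic description

The first result applies to all games of Section 2.

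**Theorem 1.** *Consider a bimatrix game with positive fitness matrices and an interior fixed point $z^*$. If $T_N\ge N$ for all large $N$, then $E|z-z^*|^2\ge cN^{-1/2}$ for all large $N$.*

The other two concern the game (2).

**Theorem 2.** *Let $n\ge2$ and $0<w<1/(n-1)$, and let $d_n$ be given by (8).*

*(a) For every $0<\theta<d_n$ there are $C,\rho_0>0$ such that, for all large $N$ and all $0\le\rho\le\rho_0$,*
$$\nu_N(r\ge\rho)\le Ce^{-\theta N\rho^{2n}}.$$

*(b) For every $\theta>d_n$ there is $\rho_0>0$ such that, for each fixed $0<\rho\le\rho_0$ and all sufficiently large $N$,*
$$\nu_N(r\ge\rho)\ge e^{-\theta N\rho^{2n}}.$$

For $n=2$, part (a) gives $Er^2\le CN^{-1/2}$, so Theorem 1 is sharp. In that case $r$ is twice the radius used in [6], and our coefficient is twice the one stated there. The factor arises because the diffusion coefficient at the center is $1/(2N)$, whereas the radial equation of [6] uses $1/N$.

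**Theorem 3.** *Let $n=3$, $0<w<1/2$ and $d=w^2/48$. There is a sequence $c_N\sim12/\log N$ such that, for each $0<\varepsilon\le1/10$,*

$$\nu_N(r\ge\rho)=c_N\int_\rho^\infty e^{-dNt^6}\,\frac{dt}{t}+O(N^{-\varepsilon}) \tag{15}$$

*uniformly in $\rho\ge N^{-1/4+\varepsilon}$. Moreover, $-\log r/\log N$ converges in distribution to the uniform law on $[1/6,1/4]$, and for every $k>0$,*

$$E\,r^k\sim\frac{2\,\Gamma(k/6)}{\log N}\,(dN)^{-k/6}.$$

### 4.1 The general lower bound

The standard two-population replicator flow preserves a volume [3]. We show that the Moran process contracts the same volume at rate at most $O(|z-z^*|^2)$. This is too slow to hold a narrower distribution against the noise.

*Proof of Theorem 1.* In this proof let $r=|z-z^*|$ be the ordinary Euclidean distance. Let $Q(z,z')$ be the jump rates within $\Omega_N$ and $\kappa(z)$ the rate of leaving it, so that $E\kappa=\lambda$. Put
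$$m(z)=\Bigl(\prod_j x_j\prod_j y_j\Bigr)^{-1},\qquad h=\nu/m\le1.$$

A male jump $(e_j-e_k)/N$ leaves $m\,x_jx_k$ and $f_j$ unchanged. The flux of $m$ into $z$ along this jump is therefore
$$m(z)\,\frac{Nx_jx_kf_j}{\phi-(f_j-f_k)/N},$$
or zero if the preceding state is not in $\Omega_N$. Subtract the flux out of $z$ along the same jump and sum over $j,k$. The result is at most

$$m(z)\Bigl[\frac1{2\phi^2}\sum_{j,k}x_jx_k(f_j-f_k)^2+\frac CN\max_{j,k}(f_j-f_k)^2\Bigr]\le Cm(z)r^2,$$

since all $f_j$ agree at $z^*$. The same holds for females. Writing $t=h(z')/h(z)$ and summing against $h$, we get

$$\sum_{z,z'}\nu(z)Q(z,z')(t-1)\le C\,Er^2+\lambda .$$

Next apply (1) to $\log h$, extended by zero, and use $\log h\le0$ and Jensen's inequality:

$$-\sum_{z,z'}\nu(z)Q(z,z')\log t=\lambda E\log h-E[\kappa\log h]\le\lambda\log\Bigl(\frac1\lambda\sum_zm\kappa\Bigr)\le\frac{C\log N}N .$$

The last step uses $\sum m\kappa\le N^C$ and $\lambda\le1/N$. Put $\sigma^2=Er^2+N^{-2}$. Adding the two estimates and using $t-1-\log t\ge(\sqrt t-1)^2$ gives

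$$\mathcal D:=\sum_{z,z'}m(z)Q(z,z')\bigl(\sqrt{h(z')}-\sqrt{h(z)}\bigr)^2\le C\sigma^2+\frac{C\log N}{N}. \tag{16}$$

We may assume that $\sigma$ is small. The ball $r\le2\sigma$ has mass at least $3/4$. Its translate by $k=\lceil4\sigma N\rceil$ male jumps $(e_1-e_2)/N$ is disjoint from it, and so has mass at most $1/4$. In the region swept out by the ball, $m=m(z^*)(1+O(\sigma))$ and the jump rate is at least $cN$.

Thus $\sqrt h$ and its $k$-step translate differ by at least $c$ in $\ell^2$ norm on the ball. A single step changes it by at most $C\sqrt{\mathcal D/N}$. Hence $\mathcal D\ge cN/k^2\ge c/(N\sigma^2)$. Together with (16), this gives $\sigma^2\ge cN^{-1/2}$. ∎

### 4.2 The exponent $2n$

We return to the game (2) and use exponential test functions, as in large-deviation theory [13]. For smooth $S$, on a compact subset of the interior, Taylor's formula gives

$$e^{-NS}Le^{NS}=N\mathcal H(z,\nabla S)+O\bigl(\max\|\nabla^2S\|\bigr). \tag{17}$$

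The maximum is over points within one jump length of $z$. By (3), for bounded $p$,

$$\mathcal H(z,p):=\sum_\ell q_\ell(z)(e^{\ell\cdot p}-1)=F\cdot p+\|p\|^2\bigl(1+O(r+\|p\|)\bigr). \tag{18}$$

**Lemma 4.** *Let $0<\theta<d_n$, and let $K$ be a compact neighborhood of $0$ in the interior. There is a continuous function $S$ on the state space that is positive away from $0$, equals $\theta r^{2n}(1+O(r))$ near $0$, and equals its maximum $S_*$ near the boundary, such that $V=e^{NS}$ satisfies*

$$LV\le N^{-1+1/n}\bigl(C\,\mathbf 1_{\{Nr^{2n}\le C\}}-c\,V\mathbf 1_K\bigr). \tag{19}$$

*Proof.* Take $W$ from Lemma 2 with $(1-\varepsilon)\beta>2n\theta$, and fix $W_*>\max_KW$. Consider smooth functions $\psi$ with $\psi(0)=0$ and $0<\psi'(t)\le2n\theta(2t)^{n-1}$ for $t>0$. By (9) and (18), there is a $W_0>0$, independent of $\psi$, such that
$$\mathcal H(z,\nabla\psi(W))\le-c\,\psi'(W)\,r^{2n}\qquad\text{on }\{W\le W_0\}.$$
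On $\{W_0\le W\le W_*\}$ we have $\dot W\le-c$, so $\mathcal H(z,\nabla\psi(W))$ is negative there if $\psi'$ is small enough on $[W_0,W_*]$.

Choose such a $\psi$ with $\psi(t)=\theta(2t)^n$ near $0$. On $\{W\le W_*\}$ we then have $\mathcal H\le-cr^{4n-2}$ and $\|\nabla^2\psi(W)\|\le Cr^{2n-2}$.

Set $S=\psi(\min(W,W_*))$. Where $W\ge W_*$, the function $V$ is maximal, so $LV\le0$. Where $W<W_*$, the truncation only lowers $LV$, and (17) gives

$$LV\le V\bigl(-cNr^{4n-2}+C(r+1/N)^{2n-2}\bigr).$$

The bracket is at most $-cN^{-1+1/n}$ once $Nr^{2n}$ exceeds a large constant. Below that threshold, $V$ is bounded and the bracket is at most $CN^{-1+1/n}$. ∎

Section 5 shows, using Lemma 4 but neither Theorem 2 nor Theorem 3, that for a suitable compact $K$ in the interior,

$$\lambda\le e^{-cN},\qquad \nu(K^c)\le e^{-cN}. \tag{20}$$

*Proof of Theorem 2(a).* Apply Lemma 4 with this $K$ and a parameter $\theta'\in(\theta,d_n)$. Equation (1), applied to $e^{NS_*}-V\ge0$, gives $E[LV]\ge0$. By (19), $E[V\mathbf 1_K]\le C$. For small $\rho$ we have $S\ge\theta\rho^{2n}$ on $\{r\ge\rho\}$. Markov's inequality and (20) finish the proof. ∎

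*Proof of Theorem 2(b).* Fix $d_n<\theta'<\theta''<\theta$. In the coordinates (13), write $\zeta=a\mathbf e+\xi$ with $\xi$ orthogonal to $\mathbb C\mathbf e$. Put

$$S=\theta'|a|^{2n}-\|\xi\|^2,\qquad p^2=\|\nabla_\zeta S\|^2=(2n\theta')^2|a|^{4n-2}+4\|\xi\|^2 .$$

The function $S$ is invariant under phase rotations. Also $F_0(\zeta)=F_0(a\mathbf e)+O(r^2\|\xi\|)$ and $r^{2n-1}\le Cp$. Lemma 3 therefore gives
$$\dot S=-2n\theta'\beta|a|^{4n-2}+O(rp^2).$$
Since $\|\nabla_zS\|^2=p^2(1+O(r))$, equation (18) yields

$$\mathcal H(z,\nabla S)\ge p^2\bigl(1-d_n/\theta'-Cr\bigr)>0\qquad\text{for }0<r\le\rho_0. \tag{21}$$

Decrease $\rho_0$ so that also $S\le\theta''r^{2n}$ on this ball.

Fix $\rho\le\rho_0$ and a small $\rho_1<\rho$. Choose $z_1$ with $\|z_1\|<\rho_1$ and $S(z_1)=2S_1>0$, and let $z_1^N$ be a nearest lattice point. Define $\Phi=(e^{NS}-e^{NS_1})_+$ within one jump length of the ball $r\le\rho$, and $\Phi=0$ elsewhere. There are three cases.

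- If $r<\rho$ and $S\le S_1$, then $\Phi=0$, so $L\Phi\ge0$.
- If $r<\rho$ and $S>S_1$, then $L\Phi\ge Le^{NS}\ge1$ for large $N$, by (17) and (21).
- If $r\ge\rho$, then $L\Phi\ge-CN\Phi\ge-CNe^{N\theta''\rho^{2n}}$.

Since $E[L\Phi]\le0$ by (1), it follows that

$$\nu(z_1^N)\le CNe^{N\theta''\rho^{2n}}\,\nu(r\ge\rho).$$

It remains to bound $\nu(z_1^N)$ from below. Equation (1), applied to indicators of single states, shows that the masses of neighboring lattice points near $0$ differ by at most a constant factor. By part (a), some point with $r\le\rho_1$ has mass at least $N^{-C}$. It is joined to $z_1^N$ by at most $CN\rho_1$ steps near $0$. Hence $\nu(z_1^N)\ge N^{-C}e^{-CN\rho_1}$, with $C$ independent of $\rho_1$. Choosing $C\rho_1<(\theta-\theta'')\rho^{2n}$ proves the claim. ∎

### 4.3 Three strategies

For $n=3$ there are two waves, rotating in opposite directions. Noise feeds them equally, and the cubic damping removes equal amounts from both. The difference of their intensities therefore diffuses freely until the quintic drift takes effect. We make this precise with the generator form of Stein's method [14].

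*Proof of Theorem 3.* Write $\zeta=a\mathbf e+b\bar{\mathbf e}$, and put

$$I=|a|^2,\quad J=|b|^2,\quad R=I+J,\quad U=I-J,\quad \eta=N^{-1/2}.$$

Then $R=r^2(1+O(r))$ and $0\le R-|U|\le2\sqrt{IJ}$.

**Step 1: the drift of $U$.** Under the polynomial part of (13), $\dot U$ is invariant under phase rotations and cyclic shifts. It is thus a polynomial in $I$, $J$, $(a\bar b)^3$ and $(\bar ab)^3$. The permutation $j\mapsto-j \pmod 3$ exchanges $a$ and $b$ and reverses the sign of $\dot U$. So the monomial $IJ$ is absent.

Every other monomial involving both waves is $O(r^2IJ)$. By Lemma 3 and the same symmetry, the monomials involving only one wave sum to $-2\beta(I^3-J^3)+O(r^8)$. Since $I^3-J^3=U^3+3IJU$ and $\beta=6d$, the full flow satisfies

$$\dot U=-12d\,U^3+O(r^2IJ+r^8). \tag{22}$$

**Step 2: one wave is small.** By Theorem 2(a), the event $r>N^{-1/6}\log N$ has probability smaller than any power of $N$. For the rest of the proof, we restrict all expectations to its complement. Let $\Phi$ be a function on a fixed ball about $0$ with $|\Phi|\le C\log N$. Extending it by zero and using (1) and (20), we find

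$$E[L\Phi]=O(N^{-10}). \tag{23}$$

Since $LW=\dot W+O(1/N)$, this gives $E|\dot W|\le C/N$. We have $\langle z^2\rangle=2ab+O(r^3)$, so (9) implies $IJ\le C|\dot W|$. Hence

$$E[IJ]\le C\eta^2,\qquad E(R-|U|)^2\le C\eta^2. \tag{24}$$

In particular, with $\varphi_0(U)=1/(|U|+\eta)$, the variables $R\varphi_0(U)$ are bounded in $L^2$.

**Step 3: the stationary equation.** Call an even function $\varphi$ *admissible* if $|\varphi|\le C\varphi_0$ and its Lipschitz constant is at most $CN^{5/4}$. Put
$$\Lambda(\varphi)=\int_0^\infty\varphi(t)e^{-dNt^3}dt,\qquad c_N=\frac{2E[R\varphi_0(U)]}{\Lambda(\varphi_0)}.$$
We claim that every admissible $\varphi$ satisfies

$$E[R\varphi(U)]=\tfrac12c_N\Lambda(\varphi)+O(N^{-1/7}). \tag{25}$$

After subtracting a bounded multiple of $\varphi_0$, we may assume $\Lambda(\varphi)=0$. The odd function $h$ given by

$$h(U)=-\int_U^\infty\varphi(t)e^{-dN(t^3-U^3)}dt\qquad(U\ge0)$$

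then vanishes at $0$ and solves $h'-3dNU|U|h=\varphi$. From $t^3-U^3\ge(t-U)^3$ we get $|h|\le C\log N$. On the relevant range $|U|\le CN^{-1/3}\log^2N$, the equation then gives
$$|h'|\le C\varphi_0\log^7N,\qquad \mathrm{Lip}(h')\le CN^{5/4}.$$

Let $\Phi=\int_0^Uh$ and $r_+=r+1/N$. As a function of $z$, $U$ satisfies $\Delta U=O(r)$ and $\|\nabla U\|^2=4R(1+O(r))$. Its jumps are $O(r_+/N)$. Taylor's formula, (3) and (22) give

$$NL\Phi=h\bigl[-12dNU^3+O(Nr^2IJ+Nr^8+r_+)\bigr]+h'\bigl[4R+O(r^3+1/N)\bigr]+O(N^{1/4}r_+^3).$$

The two main terms add up to

$$4R\varphi+12dNU|U|\,h\,(R-|U|).$$

By Step 2, the expected absolute values of all terms other than $4R\varphi$ obey the following bounds, up to powers of $\log N$:

$$NU^2h\,(R-|U|),\ \ hr_+,\ \ h'r^3:\quad N^{-1/6};\qquad\quad hNr^2IJ,\ \ hNr^8:\quad N^{-1/3};$$
$$h'/N:\quad N^{-1/2};\qquad\quad N^{1/4}r_+^3:\quad N^{-1/4}.$$

Thus (23) proves (25).

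**Step 4: normalization.** We have $\Lambda(\varphi_0)=\frac16\log N+O(1)$, so $c_N=O(1/\log N)$. Apply (25) to $\varphi=\eta\varphi_0^2$, for which $\Lambda(\varphi)\le1$. Since $|U|\le R$, we obtain

$$\nu(\delta\eta\le R\le\eta/\delta)\to0\qquad\text{for every fixed }\delta>0. \tag{26}$$

We must also exclude mass on smaller scales. Take a smooth $\chi$ with $\chi(t)=t$ on $[0,1]$ that is constant on $[2,\infty)$. Fix a small $\delta$, and put $\Phi=\delta\eta\,\chi(H/(\delta\eta))$. On $\{H\le3\delta\eta\}$ we have $N|\dot H|\le C\delta^2$ and $\Delta H=4+o(1)$, so

$$NL\Phi=\chi'\cdot\bigl(4+O(\delta^2)\bigr)+\chi''\,\frac{r^2}{\delta\eta}+o(1).$$

Thus $NL\Phi\ge3$ on $\{H\le\delta\eta\}$. It is bounded on $\{\delta\eta\le H\le3\delta\eta\}$ and vanishes beyond. Equations (23) and (26) now give $\nu(H\le\delta\eta)\to0$.

Together with (26), this shows that $R/\eta\to\infty$ in probability. By (24), $R\varphi_0(U)\to1$ in probability. By the $L^2$ bound it also converges in mean. Hence $c_N\sim12/\log N$.

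**Step 5: conclusion.** Let $\rho\ge N^{-1/4+\varepsilon}$. By (24), we have $R-|U|\le\rho^2N^{-\varepsilon}$ outside an event of probability $O(N^{-2\varepsilon})$. Outside that event, $\mathbf 1_{\{r\ge\rho\}}$ lies between two piecewise linear functions $\psi_\pm(|U|)$. Each rises from $0$ to $1$ over an interval of length $\rho^2N^{-\varepsilon}$ located at $\rho^2(1+O(N^{-\varepsilon}))$.

The functions $\varphi_\pm=\psi_\pm(|U|)/|U|$ are admissible, uniformly in $\rho$. By (24) and a change of variables,

$$E[R\varphi_\pm]=E[\psi_\pm]+O(N^{-2\varepsilon}),\qquad \Lambda(\varphi_\pm)=2\int_\rho^\infty e^{-dNt^6}\frac{dt}t+O(N^{-\varepsilon}).$$

So (25) proves (15).

Taking $\rho=N^{-\alpha}$ gives $\nu(r\ge N^{-\alpha})\to12(\alpha-1/6)$ for $1/6\le\alpha<1/4$, which is the uniform law.

For the moments, integrate (15) with $\varepsilon=1/20$ against $k\rho^{k-1}d\rho$ over $N^{-1/5}\le\rho\le N^{-1/6}\log N$. The error term and the two omitted ranges contribute $o(N^{-k/6}/\log N)$. The main term is asymptotic to
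$$c_N\int_0^\infty t^{k-1}e^{-dNt^6}dt=\frac{c_N}{6}\,\Gamma(k/6)\,(dN)^{-k/6}.\qquad∎$$

## 5 Extinction time

It remains to prove (20). The argument follows a known pattern [15]: extinction is exponentially rare, so the quasi-stationary distribution cannot put much weight on states from which extinction is easy.

**Lemma 5.** *For the game (2), $e^{cN}\le T_N\le e^{CN}$. Moreover, there is a compact subset $K$ of the interior with $\nu(K^c)\le e^{-cN}$.*

*Proof.* Apply Lemma 4 with $\theta=d_n/2$ and any small closed ball about $0$. Put $\Phi=e^{NS_*}-V\ge0$. On $\{Nr^{2n}\le C\}$ the function $V$ is bounded, so $\Phi\ge\frac12e^{NS_*}$ there. By (19), $L\Phi\ge-Ce^{-NS_*}\Phi$ everywhere on $\Omega_N$. Since $E\Phi>0$, equation (1) gives $\lambda\le Ce^{-NS_*}$.

Now consider a strategy with $k$ carriers, where $1\le k\le N/2$. Its count decreases at rate at least $ck$ and changes at rate at most $Ck$. So with probability at least some fixed $c_1\in(0,1)$, its next change is a decrease and occurs within one time unit. The strategy is therefore lost within time $N$ with probability at least $c_1^k$.

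Starting from $\nu$, the probability of any loss within time $N$ is at most $\lambda N$. Hence, for $\delta\le1/2$,

$$\nu(\text{some frequency is at most }\delta)\le\lambda N\,c_1^{-\delta N}.$$

For small $\delta$ the right side is exponentially small, and we take $K$ to be the set where all frequencies are at least $\delta$. For $\delta=1/2$ the left side equals $1$, which gives $T_N\le e^{CN}$. ∎

## 6 Conclusions

The width $N^{-1/4}$ found by Cremer, Reichenbach and Frey is extremal. Among bimatrix Moran processes with positive fitnesses whose coexistence lasts at least $N$ generations, none has a root-mean-square distance of smaller order from an interior fixed point.

In the other direction, the quartic law is the first member of an infinite sequence. With $n$ matching strategies, rotating waves are damped only at order $2n-1$, and the large-deviation rate near coexistence is $d_nr^{2n}$ to leading order. Coexistence nevertheless lasts exponentially long for every $n$.

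With three strategies, a single width no longer describes the fluctuations. The median distance from coexistence is $N^{-5/24+o(1)}$, whereas the root-mean-square distance has order $N^{-1/6}(\log N)^{-1/2}$.

For $n\ge4$, Theorems 1 and 2 place the root-mean-square distance between $cN^{-1/4}$ and $CN^{-1/(2n)}$. They do not determine its order, because the lower bound in Theorem 2 concerns distances that stay fixed as $N$ grows. That question remains open.
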